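# An iterated logarithm threshold for forward-backward-forward algorithms with full inertial memory

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the self-adaptive multi-inertial forward-backward-forward algorithm for monotone inclusions when each extrapolation may use all earlier displacements. Suppose that the inertial coefficients at step $n$ are bounded in absolute value by $c_nn^{-3/2}$, where $\{c_n\}$ is nonincreasing. We prove weak convergence whenever $\sum c_n^2/(n\log n)<+\infty$, although the extrapolation terms need not be summable. If this series diverges, then every infinite-dimensional Hilbert space carries a solvable problem, and nonnegative coefficients within the same bound, for which the iterates tend to infinity. In particular, the bound $n^{-3/2}(\log\log n)^{-q}$ guarantees weak convergence on all problems exactly when $q>1/2$.

2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15.

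*Key words and phrases.* Monotone inclusion, forward-backward-forward algorithm, unbounded memory, weak convergence, sharp threshold.

## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, and $\mathcal G:\mathcal H\to2^{\mathcal H}$ is maximally monotone. We look for $u^*\in\mathcal H$ with

$$0\in\mathcal Fu^*+\mathcal Gu^*,\tag{1.1}$$

and we suppose that the solution set $\Omega$ is nonempty.

Tseng [18] solved (1.1) by correcting each forward-backward step with a second evaluation of $\mathcal F$. Inertial extrapolation goes back to Polyak [16] and, for monotone operators, to Alvarez and Attouch [1]. It was combined with Tseng's method by Boţ and Csetnek [4] and by Boţ, Sedlmayer and Vuong [5]. Splitting methods with several inertial terms were studied by Liang [13], and a two-term method without summability assumptions appears in [12].

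Inkrong and Cholamjiak [11] applied Tseng's step, with a self-adaptive step size, at the point

$$z_n=u_n+\sum_{k=1}^b\theta_{k,n}(u_{n-k+1}-u_{n-k}).\tag{1.2}$$

They proved weak convergence for every fixed $b$, provided that $\theta_{k,n}\ge0$ and $\sum_n\theta_{k,n}<+\infty$ for each $k$. This hypothesis can be checked before the algorithm is run, and it has the same form for all $b$. It is therefore natural to remove $b$ altogether.

*If (1.2) may use the whole past, how small must the coefficients be to guarantee convergence?*

The product estimate of [11, Lemma 3.5] extends to this situation when $\sum_n\sum_k\theta_{k,n}<+\infty$. For a common bound $\theta_{k,n}\le n^{-p}$, this requires $p>2$. Dong et al. [8] treat multi-step inertial terms as summable perturbations. Combettes and Glaudin [6] allow affine combinations of the entire orbit, but when some weights are negative, as happens with inertia, their general theorem assumes a summability condition along the orbit. To our knowledge, no sharp bound on the coefficients was known.

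We answer the question for bounds $|\theta_{k,n}|\le c_nn^{-3/2}$ with $\{c_n\}$ nonincreasing. Such a bound guarantees weak convergence on all problems (1.1) if and only if

$$\sum_{n=2}^\infty\frac{c_n^2}{n\log n}<+\infty.\tag{1.3}$$

Sufficiency holds in every Hilbert space, and necessity holds in every infinite-dimensional one. Under (1.3) the series $\sum\|z_n-u_n\|$ can diverge (Example 4.1), so the result lies outside the theory of summable perturbations.

The usual proof compares each iterate with a solution. To reach (1.3), we also compare the iterates with one another and estimate the area that they sweep out. Three ideas are borrowed. The view of Tseng's step as an inexact proximal step is due to Solodov and Svaiter [17]. Following inner products of iterates at a fixed time lag is a device from nonlinear ergodic theory [2, 7]. Moving an orbit through infinitely many directions with little loss of norm is the mechanism of the counterexamples of Güler [9] and Hundal [10].

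Section 2 collects the tools. Section 3 proves convergence under (1.3), and Section 4 shows that (1.3) cannot be weakened.

## 2. PRELIMINARIES

We write $t_\pm=\max\{\pm t,0\}$. The Hilbert tensor product $\mathcal H\otimes\mathcal H$ has the inner product $\langle a\otimes b,a'\otimes b'\rangle=\langle a,a'\rangle\langle b,b'\rangle$, and exchanging its factors is an isometry. We regard $\mathbb C$ as a real Hilbert space and write $\mathrm i$ for the imaginary unit.

**Lemma 2.1.** [3] *(i) The operator $\mathcal F+\mathcal G$ is maximally monotone.*

*(ii) If $\mathcal A$ is maximally monotone and $\alpha>0$, then $(I+\alpha\mathcal A)^{-1}$ is single-valued and defined on $\mathcal H$. If $v_n\in\mathcal Aw_n$, $v_n\to0$ and $w_n\rightharpoonup w$, then $0\in\mathcal Aw$.*

*(iii) Every monotone subset of $\mathcal H\times\mathcal H$ lies in the graph of a maximally monotone operator.*

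**Lemma 2.2.** [15] *If $\|u_n-x\|$ converges for every $x\in\Omega$, and all weak sequential cluster points of $\{u_n\}$ belong to $\Omega$, then $\{u_n\}$ has a weak limit in $\Omega$.*

**Lemma 2.3.** *The map $Q(x,a)=(x,-|x|^2/a)$ is monotone on $\mathbb C\times(0,\infty)$, and $\langle Qy,y\rangle=0$ for every $y$ in this set.*

*Proof.* The second assertion is immediate. For $y=(x,a)$ and $y'=(x',a')$, expansion gives $\langle Qy-Qy',y-y'\rangle=aa'|x/a-x'/a'|^2$. □

## 3. ALGORITHM AND CONVERGENCE RESULTS

The main estimate concerns curves. Let $u:[0,\infty)\to\mathcal H$ be continuous and piecewise linear, with finitely many breakpoints in each bounded interval. Put

$$g(s,t)=\langle\dot u(s),u(t)\rangle,\qquad h(s,t)=g(s,t)+g(t,s),$$

$$\chi(s,t)=(1+s)^{-3/2}\int_0^s|g(x,t)|\,dx,\qquad Y(t)=t^{-3/2}\int_0^{2t}|g(x,t)|\,dx.$$

Notice that $h(s,s+k)$ is the derivative of $s\mapsto\langle u(s),u(s+k)\rangle$.

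**Lemma 3.1.** *Let $\Lambda\ge1$ and let $\eta\ge0$ be measurable. Assume that $\sup\|u\|\le\Lambda$, that $\int_0^\infty(\|\dot u\|^2+\eta)\le\Lambda$, and that for almost all $(s,t)$,*

$$h(s,t)\ge-\eta(s)-\eta(t)-\Lambda\chi(s,t)-\Lambda\chi(t,s).\tag{3.1}$$

*Then every nonincreasing nonnegative sequence $\{\gamma_j\}_{j\ge0}$ satisfies*

$$\sum_{j=0}^\infty\gamma_j\int_{2^j}^{2^{j+1}}Y(t)\,dt\le C\Big(\sum_{j=0}^\infty\frac{\gamma_j^2}{j+1}\Big)^{1/2},$$

*where $C$ depends only on $\Lambda$.*

*Proof.* All constants $C$ in this proof depend only on $\Lambda$. Let $I_j=[2^j,2^{j+1})$ and

$$X_j=\int_{I_j}Y,\qquad A_j=2^{-j/2}\Big\|\int_{I_j}\dot u\otimes u\Big\|,\qquad D_j^2=\int_0^{2^{j+3}}(2^{-j}s)^{1/2}\|\dot u(s)\|^2ds.$$

Summing a geometric series and using the Cauchy–Schwarz inequality, we get

$$\sum_jD_j^2\le C,\qquad\int_0^{2^{j+3}}\|\dot u\|\le C2^{j/2}D_j,\qquad X_j\le CD_j.\tag{3.2}$$

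Fix integers $8\le J<J'\le3J/2$, and put $S=\sum_{j=J}^{J'-1}X_j$ and $\Delta^2=\sum_{j=J}^{J'}D_j^2$. Estimate (3.2) gives only $S\le C\sqrt J\,\Delta$. We shall prove that

$$S\le C(\Delta+2^{-J/16}).\tag{3.3}$$

*Step 1: reduction to the areas $A_j$.* Let $T\ge2$. We have

$$\iint_{[0,T]^2}h=2\Big\langle u(T)-u(0),\int_0^Tu\Big\rangle\le CT,$$

and $\chi(s,t)\le C/(1+s)$. Since $|h|=h+2h_-$, condition (3.1) yields

$$\iint_{[0,T]^2}|h|\le CT\log T.\tag{3.4}$$

Let $P(s,t)=g(s,t)g(t,s)$. Then $P_+\le h^2$ and $P_+\le C\|\dot u(s)\|\|\dot u(t)\|$. Hence

$$P_+\le C|h|^{2/3}\big(\|\dot u(s)\|\|\dot u(t)\|\big)^{2/3}.$$

Hölder's inequality with exponents $3/2$ and $3$ gives $\iint_{[0,T]^2}P_+\le C(T\log T)^{2/3}\le CT^{3/4}$. Moreover,

$$\Big|\iint_{I_i\times I_j}P\Big|=\Big|\Big\langle\int_{I_i}\dot u\otimes u,\int_{I_j}u\otimes\dot u\Big\rangle\Big|\le2^{(i+j)/2}A_iA_j.$$

Therefore

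$$\iint_{I_i\times I_j}P_-\le2^{(i+j)/2}A_iA_j+C2^{3j/4}\qquad(i\le j+1).\tag{3.5}$$

Any real numbers $a,b$ satisfy $|a|\le|a+b|+\sqrt{(ab)_-}$, so $|g|\le|h|+\sqrt{P_-}$. For $j\ge J$ we have

$$X_j\le2^{-3j/2}\int_{I_j}\int_0^{2^{j+2}}|g(s,t)|\,ds\,dt.$$

For $s<2^J$ we use (3.2). For $s\ge2^J$ we use (3.4), (3.5) and the Cauchy–Schwarz inequality on each $I_i\times I_j$. The result is

$$X_j\le C\Big(2^{(J-j)/2}D_J+\sum_{i=J}^{j+1}2^{3(i-j)/4}\sqrt{A_iA_j}+2^{-j/8}\Big).$$

Since $\sqrt{A_iA_j}\le A_i+A_j$, summation gives

$$S\le C\Big(\Delta+\sum_{j=J}^{J'}A_j+2^{-J/8}\Big).\tag{3.6}$$

*Step 2: comparison of consecutive scales.* We use the same window length $\ell=2^{7J/8}\le2^{J-1}$ for all $J\le j\le J'$. Define

$$B(t)=\frac1\ell\int_t^{t+\ell}\dot u\otimes u,\qquad E(t)=\frac1\ell\int_t^{t+\ell}\|\dot u\|^2,\qquad q_j^2=\int_{I_j}\|B\|^2.$$

Then $\|B\|^2\le CE$ and $\int_{I_j\cup I_{j+1}}E\le D_j^2$, so $q_j\le CD_j$.

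The integral $\int_{I_j}B$ is the integral of $\dot u\otimes u$ against a weight with values in $[0,1]$. This weight equals the indicator of $I_j$ outside two intervals of length $\ell$. Thus

$$A_j\le q_j+C(\ell2^{-j})^{1/2}.\tag{3.7}$$

Let $J\le j<J'$ and $t\in I_j$. On $[0,\ell]^2$, put

$$K(x,y)=\langle u(t+x),u(t+y)\rangle,\qquad\widehat K(x,y)=\langle u(2t+x),u(2t+y)\rangle.$$

With subscripts denoting partial derivatives, $\|B(t)\|^2=\ell^{-2}\iint K_{xy}K$, and the same formula relates $B(2t)$ to $\widehat K$. We use the identity

$$K_{xy}K-\widehat K_{xy}\widehat K=(K_{xy}+\widehat K_{xy})(K-\widehat K)+\partial_x(K_y\widehat K)-\partial_y(K\widehat K_x).\tag{3.8}$$

Because $(\widehat K-K)(x,y)=\int_{t+x}^{2t+x}h(s,s+y-x)\,ds$, every $x\in[0,\ell]$ satisfies

$$\frac1\ell\int_0^\ell|K-\widehat K|\,dy\le V_j:=\frac1\ell\int_{2^j}^{2^{j+3}}\int_{-\ell}^\ell|h(s,s+k)|\,dk\,ds.$$

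Also, $K-\widehat K$ is symmetric and $2|K_{xy}|\le\|\dot u(t+x)\|^2+\|\dot u(t+y)\|^2$, with a similar bound for $\widehat K_{xy}$. The last two terms of (3.8) integrate to boundary terms. Consequently,

$$\|B(t)\|^2\le\|B(2t)\|^2+\big(E(t)+E(2t)\big)V_j+\frac C\ell\big(\sqrt{E(t)}+\sqrt{E(2t)}\big).$$

Integration over $I_j$ gives $q_j^2\le\frac12q_{j+1}^2+D_j^2V_j+C2^{j/2}/\ell$, and hence

$$q_j\le2^{-1/2}q_{j+1}+D_j\sqrt{V_j}+C2^{j/4}\ell^{-1/2}.$$

We sum over $J\le j<J'$, and use (3.7), $q_{J'}\le C\Delta$ and $J'\le3J/2$. This yields

$$\sum_{j=J}^{J'}A_j\le C\Big(\Delta+\Delta\Big(\sum_{j=J}^{J'-1}V_j\Big)^{1/2}+2^{-J/16}\Big).\tag{3.9}$$

*Step 3: telescoping.* We have

$$\sum_{j=J}^{J'-1}V_j\le\frac3\ell\int_{-\ell}^\ell\int_{2^J}^{2^{J'+2}}(h+2h_-)(s,s+k)\,ds\,dk.$$

For fixed $k$, the integral of $h$ is an increment of $\langle u(s),u(s+k)\rangle$, so it is at most $2\Lambda^2$. In this range $t=s+k$ satisfies $s/2\le t\le2s$. Hence $\chi(s,t)\le CY(t)$ and $\chi(t,s)\le CY(s)$. By (3.1) and (3.2),

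$$\sum_{j=J}^{J'-1}V_j\le C+C\sum_{j=J-1}^{J'+2}X_j\le C(1+S).$$

Together with (3.6) and (3.9), this gives $S\le C(\Delta\sqrt{1+S}+2^{-J/16})$. Since $S$ is finite and $\Delta\le C$, we first obtain $S\le C$ and then (3.3).

*Step 4: summation.* Let $J_0=8$ and $J_{i+1}=\lfloor3J_i/2\rfloor$. Apply (3.3) to each pair $(J_i,J_{i+1})$. The corresponding numbers $\Delta_i$ satisfy $\sum_i\Delta_i^2\le C$. Thus

$$\sum_j\gamma_jX_j\le C\gamma_0+C\sum_i\gamma_{J_i}(\Delta_i+2^{-J_i/16})\le C\Big(\gamma_0^2+\sum_{i\ge1}\gamma_{J_i}^2\Big)^{1/2}.$$

Finally, $\gamma_{J_i}^2\le C\sum_{J_{i-1}<j\le J_i}\gamma_j^2/(j+1)$ for $i\ge1$, because $\{\gamma_j\}$ is nonincreasing. □

**Algorithm 3.1.** *Full-memory forward-backward-forward algorithm*

**Initialization.** Choose $u_1\in\mathcal H$, $\alpha_1>0$, $\mu\in(0,1)$, a summable nonnegative sequence $\{\beta_n\}$, and real numbers $\theta_{k,n}$ for $1\le k<n$. Set $n=1$.

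**Step 1.** Compute

$$z_n=u_n+\sum_{k=1}^{n-1}\theta_{k,n}(u_{n-k+1}-u_{n-k}),\qquad w_n=(I+\alpha_n\mathcal G)^{-1}(z_n-\alpha_n\mathcal Fz_n).$$

**Step 2.** Compute

$$u_{n+1}=w_n-\alpha_n(\mathcal Fw_n-\mathcal Fz_n),\qquad\alpha_{n+1}=\min\Big\{\frac{\mu\|z_n-w_n\|}{\|\mathcal Fz_n-\mathcal Fw_n\|},\ \alpha_n+\beta_n\Big\},$$

where the quotient means $+\infty$ if its denominator vanishes. Increase $n$ by one and repeat.

**Remark 3.1.** This is the algorithm of [11] with $b$ replaced by $n-1$. We omit the stopping test $w_n=z_n$, which certifies that $w_n\in\Omega$. From now on we write

$$p_n=u_{n+1}-u_n,\qquad\xi_n=z_n-u_n=\sum_{m<n}\theta_{n-m,n}\,p_m.$$

**Lemma 3.2.** [11, 14] *The sequence $\{\alpha_n\}$ converges and lies between $\underline\alpha=\min\{\alpha_1,\mu/L\}$ and $\overline\alpha=\alpha_1+\sum_n\beta_n$. Moreover, $\alpha_{n+1}\|\mathcal Fz_n-\mathcal Fw_n\|\le\mu\|z_n-w_n\|$.*

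*Proof.* The inequalities follow from the definition, by induction where needed. The sequence $\alpha_n-\sum_{m<n}\beta_m$ is bounded and nonincreasing. □

**Theorem 3.1.** *Let $\{c_n\}$ be a nonincreasing nonnegative sequence satisfying (1.3). Suppose that*

$$|\theta_{k,n}|\le c_nn^{-3/2}+\theta'_{k,n},\qquad\text{where }\theta'_{k,n}\ge0\text{ and }\sum_n\sum_{k<n}\theta'_{k,n}<+\infty.$$

*Then the sequence $\{u_n\}$ of Algorithm 3.1 has the following properties.*

*(i) For each $x^*\in\Omega$, $\lim_n\|u_n-x^*\|$ exists, and $\sum_n\|z_n-w_n\|^2<+\infty$.*

*(ii) It converges weakly to a solution of (1.1).*

*Proof.* (i) After a translation, $x^*=0$. Put $\mathcal A=\mathcal F+\mathcal G$, $\vartheta_n=\sum_k\theta'_{k,n}$ and

$$r_n=z_n-w_n,\qquad r'_n=u_{n+1}-w_n,\qquad v_n=(r_n-r'_n)/\alpha_n,$$

$$\sigma_n=\langle v_n,w_n\rangle+\|r_n\|^2+\|r'_n\|^2,\qquad\zeta_n=2|\langle\xi_n,u_n\rangle|+\|\xi_n\|^2.$$

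Then $v_n\in\mathcal Aw_n$, so $\langle v_n,w_n\rangle\ge0$. By the definitions and the monotonicity of $\mathcal A$,

$$p_n=\xi_n-\alpha_nv_n,\qquad\langle v_m,w_n\rangle+\langle v_n,w_m\rangle\le\sigma_m+\sigma_n.\tag{3.10}$$

We also have

$$\|z_n\|^2-\|u_{n+1}\|^2=2\alpha_n\langle v_n,w_n\rangle+\|r_n\|^2-\|r'_n\|^2.$$

Fix $\mu'\in(\mu,1)$. Lemma 3.2 provides $n_*$ such that $\|r'_n\|\le\mu'\|r_n\|$ for $n\ge n_*$. With $\kappa=\min\{2\underline\alpha,(1-\mu'^2)/2\}$, it follows that

$$\|u_{n+1}\|^2+\kappa\sigma_n\le\|u_n\|^2+\zeta_n\qquad(n\ge n_*).\tag{3.11}$$

Since boundedness is not yet known, we first truncate the run. Take $N\ge n_0\ge\max\{n_*,1+1/\underline\alpha\}$. Keep the steps $n<N$, and replace the later ones by the exact proximal steps

$$\xi_n=0,\qquad\alpha_n=\overline\alpha,\qquad u_{n+1}=w_n=(I+\overline\alpha\mathcal A)^{-1}u_n.$$

Relations (3.10) and (3.11) remain valid. Until further notice we work with this modified run. The constants $C$ are independent of $N$ and $n_0$.

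Since $\|p_n\|^2\le2\|\xi_n\|^2+4\sigma_n$, inequality (3.11) shows that

$$M^2:=1+\sup_n\|u_n\|^2+\sum_n(\sigma_n+\|p_n\|^2)$$

is finite and satisfies

$$M^2\le C_0+C\sum_{n\ge n_0}\zeta_n,\tag{3.12}$$

where $C_0$ depends on $n_0$ but not on $N$. For every $y\in\mathcal H$,

$$|\langle\xi_n,y\rangle|\le c_nn^{-3/2}\sum_{m<n}|\langle p_m,y\rangle|+\vartheta_nM\|y\|.\tag{3.13}$$

In particular, $\|\xi_n\|\le\varepsilon_nM$, where $\varepsilon_n=c_n/n+\vartheta_n$ is square summable.

To estimate the sum in (3.12), divide all vectors by $M$. Put $\tau_1=0$ and $\tau_{n+1}=\tau_n+\alpha_n$. Let $u$ be the piecewise linear curve with $u(\tau_n)=u_n$. Then $\|u\|\le1$ and $\int\|\dot u\|^2\le1/\underline\alpha$.

For $s\in(\tau_m,\tau_{m+1})$ and $t\in(\tau_n,\tau_{n+1})$ we have

$$g(s,t)=\alpha_m^{-1}\langle\xi_m,u(t)\rangle-\langle v_m,w_n\rangle-\langle v_m,u(t)-w_n\rangle.$$

By (3.13) and $s\le\overline\alpha m$, the first term is at least $-C\chi(s,t)-C\vartheta_m$. Since $\|v_m\|^2\le C\sigma_m$ and $\|u(t)-w_n\|\le\|p_n\|+\|r'_n\|$, the last term is at least $-C(\sigma_m+\sigma_n+\|p_n\|^2)$. Add the corresponding estimate for $g(t,s)$ and use (3.10). We obtain (3.1) with

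$$\eta=C(\sigma_n+\|p_n\|^2+\vartheta_n)\quad\text{on }(\tau_n,\tau_{n+1}).$$

Thus Lemma 3.1 applies, with $\Lambda$ independent of $N$ and $n_0$.

For $t\in(\tau_n,\tau_{n+1})$, (3.13) and $\|u(t)-u_n\|\le\|p_n\|$ give

$$\zeta_n\le Cc_nY(t)+2\vartheta_n+2\varepsilon_n\|p_n\|+\varepsilon_n^2.$$

If also $n\ge n_0$, then $t\ge1$. When $t\in[2^j,2^{j+1})$, we have $n\ge2^j/\overline\alpha$, and so $c_n\le\gamma_j:=c_{\max\{n_0,\lceil2^j/\overline\alpha\rceil\}}$. We average over $t$, sum over $n$, apply Lemma 3.1 and undo the normalization:

$$\sum_{n\ge n_0}\zeta_n\le CM^2\Big[\Big(\sum_j\frac{\gamma_j^2}{j+1}\Big)^{1/2}+\sum_{n\ge n_0}\vartheta_n+\Big(\sum_{n\ge n_0}\varepsilon_n^2\Big)^{1/2}\Big].\tag{3.14}$$

By Cauchy condensation, (1.3) implies $\sum_jc^2_{\lceil2^j/\overline\alpha\rceil}/(j+1)<+\infty$. It also implies $c_n\to0$. By dominated convergence, the bracket in (3.14) tends to zero as $n_0\to\infty$, and it does not depend on $N$.

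We may therefore fix $n_0$ so that (3.12) and (3.14) give $M^2\le2C_0$ for every $N\ge n_0$. Letting $N\to\infty$, we conclude that the original run satisfies $\sum_n(\sigma_n+\zeta_n)<+\infty$. Now (i) follows from (3.11).

(ii) Since $\sigma_n\to0$, we have $v_n\to0$ and $u_{n+1}-w_n\to0$. By Lemma 2.1, every weak sequential cluster point of $\{u_n\}$ lies in $\Omega$. Lemma 2.2 completes the proof. □

**Remark 3.2.** The coefficients enter the proof only through (3.13). Since $M\ge1$, finitely many $z_n$ may be chosen arbitrarily, at the cost of enlarging finitely many $\vartheta_n$. The case $c_n=0$ therefore contains [11, Theorem 3.1(ii)], with any starting points.

## 4. SHARPNESS AND EXAMPLES

We now prove the converse of Theorem 3.1. In each stage of the construction the iterates rotate about an axis, and old displacements are reused to enlarge the rotation. The field of Lemma 2.3 transfers the added energy to the axis, where it becomes available for a much slower rotation.

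**Theorem 4.1.** *Let $\mathcal H$ be infinite-dimensional, and let $\{c_n\}$ be a nonincreasing nonnegative sequence for which (1.3) fails. Let $\alpha_1$, $\mu$ and $\{\beta_n\}$ be any parameters allowed in Algorithm 3.1, and let $\mathcal F=0$. Then there are a maximally monotone $\mathcal G$ with $0\in\mathcal G0$, a point $u_1$, and coefficients*

$$0\le\theta_{k,n}\le c_nn^{-3/2}$$

*such that $\|u_n\|\to\infty$ and $w_n\ne z_n$ for every $n$.*

*Proof.* Here $\alpha_{n+1}=\alpha_n+\beta_n$ and $u_{n+1}=w_n=(I+\alpha_n\mathcal G)^{-1}z_n$. Rescaling $\mathcal G$, we may assume that $\alpha_n\uparrow1$. By Lemma 2.1, it suffices to construct the coefficients, points $u_n$ with $\|u_n\|\to\infty$, and vectors $v_n\ne0$ such that $u_{n+1}+\alpha_nv_n=z_n$ and

$$\Gamma=\{(0,0)\}\cup\{(u_{n+1},v_n):n\ge1\}$$

is monotone.

Below, $C$ and $\kappa$ are positive absolute constants that may change from line to line. We take $\delta\in(0,1)$ sufficiently small, and then $N_1$ sufficiently large in terms of $\delta$ and $\{\alpha_n\}$.

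*Step 1: scales and axes.* Let $T_l=2^{32^l}$. The sums of $1/(n\log n)$ over $T_l\le n<T_{l+1}$ are bounded. Hence $\sum_lc_{T_l}^2=\infty$, and so $\sum_lc_{T_l^2}^2=\infty$.

Discard the indices $l$ with $c_{T_l^2}<1/l$, whose contribution is finite. Discard also finitely many initial indices, and call the remaining numbers $N_1<N_2<\cdots$. With $s_j=\min\{1,c_{N_j^2}\}$, we have

$$N_{j+1}\ge N_j^{32},\qquad\frac1{\log N_j}\le s_j\le1,\qquad\sum_js_j^2=\infty.\tag{4.1}$$

We work in a real isometric copy of $\ell^2(\mathbb N;\mathbb C)$ in $\mathcal H$, with coordinate vectors $y_j$. For $j\ge0$, put

$$e_j=\frac12\sum_{k>j}\Big(\frac{\sqrt3}2\Big)^{k-j-1}y_k.$$

These are unit vectors, and $e_{j-1}=\frac12y_j+\frac{\sqrt3}2e_j$. In stage $j$, the pair $(x,a)\in\mathbb C\times\mathbb R$ stands for the orthogonal sum $xy_j+ae_j$.

*Step 2: definition of a stage.* Put $n_0=1$ and $n_j=N_j^2$. Stage $j$ consists of the steps $n_{j-1}\le n<n_j$. It starts from

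$$z_{n_{j-1}}=\rho_j+R_je_{j-1},\qquad R_j>0,\qquad\rho_j\in\mathbb Cy_1+\dots+\mathbb Cy_{j-1}.$$

Initially $u_1=z_1=e_0$, $R_1=1$ and $\rho_1=0$. Write $N=N_j$, $s=s_j$ and $\omega=\delta sN^{-1/2}$, so that $N^{-1}\le\omega\le N^{-1/2}$. For $a>0$, define

$$G_j(x,a)=\Big((N^{-1}+\mathrm i\omega)x,\ N^{-3}R_j-N^{-1}\frac{|x|^2}a\Big).$$

By Lemma 2.3, $G_j$ is monotone and

$$\langle G_j(x,a),(x,a)\rangle=N^{-3}R_ja>0.\tag{4.2}$$

The notation $\tilde u_n=(x_n,a_n)$ is local to the stage. Start with $\tilde u_{n_{j-1}}=R_je_{j-1}=(R_j/2,\sqrt3R_j/2)$, and define

$$\tilde u_{n+1}+\alpha_nG_j\tilde u_{n+1}=\tilde u_n+\tilde\xi_n,\qquad u_{n+1}=\rho_j+\tilde u_{n+1},\qquad v_n=G_j\tilde u_{n+1}.\tag{4.3}$$

Here $\tilde\xi_n=0$ unless $N\le n<2N$. In that range,

$$\tilde\xi_n=s(2N)^{-3/2}\sum_{m\in\mathcal M_n}p_m,\qquad\mathcal M_n=\big\{N/2\le m<N:\operatorname{Re}\big((x_{m+1}-x_m)\overline{x_n}\big)>0\big\}.$$

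Adding $\tilde\xi_n$ does not decrease the modulus of the first coordinate. The first coordinate of (4.3) therefore determines $x_{n+1}\ne0$. The second then has a unique positive solution $a_{n+1}$.

For $n_{j-1}<n<n_j$ we take $\xi_n=\tilde\xi_n$. The next stage starts from

$$z_{n_j}=u_{n_j}+N^{-4}p_{n_j-1}.\tag{4.4}$$

This defines $\rho_{j+1}$ and $R_{j+1}$, and Step 3 shows that $R_{j+1}>0$. By (4.1), all the coefficients used lie in $[0,c_nn^{-3/2}]$.

*Step 3: growth in one stage.* By homogeneity, we may normalize $R_j=1$. From (4.2) and (4.3),

$$\|\tilde u_{n+1}\|^2=\|\tilde u_n+\tilde\xi_n\|^2-2\alpha_nN^{-3}a_{n+1}-\alpha_n^2\|v_n\|^2.\tag{4.5}$$

Each step divides the first coordinate by $1+\alpha_n(N^{-1}+\mathrm i\omega)$, whose modulus lies between $1+\alpha_n/N$ and $1+2/N$.

For $n\le N$ we thus have $\|\tilde u_n\|\le1$, $\kappa\le|x_n|\le1/2$ and $a_n\ge\sqrt3/2-N^{-2}$. Also $|x_N|\le1/5$, because $\alpha_n\to1$, $n_{j-1}\le N^{1/16}$ and $1/(2\mathrm e)<1/5$. For $N/2\le m<N$, it follows that

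$$a_{m+1}>a_m,\qquad|x_{m+1}-x_m|\ge\kappa\omega,\qquad\|p_m\|\le C\omega.$$

Hence every $\tilde\xi_n$ has a nonnegative second coordinate, and $\sum_n\|\tilde\xi_n\|\le C\delta s^2$. Throughout the stage we obtain

$$\begin{gathered}\tfrac12\le a_n\le\|\tilde u_n\|\le1+C\delta,\qquad|x_n|\le\tfrac12+C\delta,\\|x_n|\ge\kappa\quad(n\le2N),\qquad|x_n|\le\tfrac15+C\delta\quad(n\ge N).\end{gathered}\tag{4.6}$$

For $n\ge2N$ we have $|x_{n+1}|\le(1+\frac1{2N})^{-1}|x_n|$. Therefore $\sum_n|x_n|^2\le CN$ and $|x_{n_j}|\le C\mathrm e^{-N/4}$. Since $\|v_n\|\le C\omega|x_{n+1}|+N^{-3}$, the terms subtracted in (4.5) add up to at most $C(\delta^2s^2+N^{-1})$.

Next we estimate the gain. For $N/2\le m<N$, the number $x_{m+1}-x_m=-\alpha_m(N^{-1}+\mathrm i\omega)x_{m+1}$ turns clockwise by $(1+o(1))\omega$ at each step. As $N\to\infty$, we have $\omega\to0$ and $N\omega\to\infty$. Thus, for any given direction, at least $N/8$ of these numbers make an angle of at most $\pi/3$ with it. Consequently,

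$$\langle\tilde\xi_n,\tilde u_n\rangle\ge\kappa sN^{-3/2}\cdot N\omega=\kappa\delta s^2/N\qquad(N\le n<2N).$$

Summing (4.5), we get

$$a_{n_j}^2\ge1+\kappa\delta s^2-C(\delta^2s^2+N^{-1}).$$

Since $p_{n_j-1}=-\alpha_{n_j-1}G_j\tilde u_{n_j}$, formula (4.4) gives

$$\tfrac14N^{-7}\le a_{n_j}-R_{j+1}\le N^{-7},\qquad\|\rho_{j+1}-\rho_j\|\le C\mathrm e^{-N/4}.\tag{4.7}$$

By (4.1) and our choice of $\delta$ and $N_1$, the unnormalized radii satisfy

$$1+\kappa\delta s_j^2\le R_{j+1}/R_j\le2/\sqrt3.\tag{4.8}$$

Hence $R_j\to\infty$. Every point produced in stage $j$ has norm at least $R_j/2$, so $\|u_n\|\to\infty$.

We shall also need the bound

$$0\le\langle\tilde u_n,e_{j-1}\rangle=\tfrac12\operatorname{Re}x_n+\tfrac{\sqrt3}2a_n\le R_j.\tag{4.9}$$

The lower bound follows from (4.6). The upper bound follows from $\|\tilde u_n\|\le R_j$ when $n\le N$. For $n>N$, it follows from (4.6) and $\frac1{10}+\frac{\sqrt3}2<1$.

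*Step 4: monotonicity of $\Gamma$.* Two pairs from the same stage are monotonically related because $G_j$ is monotone. Since $v_n\perp\rho_j$, (4.2) gives $\langle v_n,u_{n+1}\rangle>0$. This handles the pair $(0,0)$ and shows that $v_n\ne0$.

It remains to compare a pair $(\rho_j+\tilde u,v)$ from stage $j$ with a pair $(\rho_k+\tilde u',v')$ from a stage $k>j$. Normalize $R_j=1$, and write $N=N_j$ and $\tilde u=\tilde u_n=(x,a)$. The vector $\tilde u'$ is orthogonal to $\mathbb Cy_j$. By (4.8) and (4.9),

$$a':=\langle\tilde u',e_j\rangle=(\sqrt3/2)^{k-1-j}\langle\tilde u',e_{k-1}\rangle\in[0,R_{j+1}].$$

We have

$$\langle v,\tilde u-\tilde u'\rangle=N^{-3}(a-a')+N^{-1}|x|^2a'/a.\tag{4.10}$$

This expression is affine in $a'$, and at $a'=0$ it is at least $N^{-3}/2$.

For the other endpoint, observe that $a_{n_j}-a\le C|x|^2$. If $n\le2N$, this follows from (4.6). If $n\ge2N$, then (4.5) gives $a_{n_j}\le(a^2+|x|^2)^{1/2}\le a+|x|^2$. By (4.7), the value of (4.10) at $a'=R_{j+1}$ is therefore at least

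$$\tfrac14N^{-10}+|x|^2(\kappa N^{-1}-CN^{-3})\ge\tfrac14N^{-10}.$$

Hence (4.10) is at least $\frac14N^{-10}$ for all $a'\in[0,R_{j+1}]$.

Finally, $\langle v',\tilde u'\rangle>0$, while (4.1), (4.7) and (4.8) give

$$\|v'\|\le CR_kN_k^{-1/2}\le CN^{-16},\qquad\|\rho_k-\rho_j\|\le C\mathrm e^{-N/4}.$$

It follows that

$$\langle v-v',\rho_j+\tilde u-\rho_k-\tilde u'\rangle\ge\tfrac14N^{-10}-CN^{-16}-C\mathrm e^{-N/4}>0.$$

Thus $\Gamma$ is monotone. □

Theorems 3.1 and 4.1 together give the announced criterion.

**Corollary 4.1.** *Let $\mathcal H$ be infinite-dimensional and let $\{c_n\}$ be nonincreasing and nonnegative. Algorithm 3.1 converges weakly to a solution for all solvable problems (1.1), all starting points and all coefficients $0\le\theta_{k,n}\le c_nn^{-3/2}$ if and only if (1.3) holds. In particular:*

*(i) the bound $n^{-p}$ gives this guarantee if and only if $p>3/2$;*

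*(ii) the bound $n^{-3/2}(\log\log(n+16))^{-q}$ gives it if and only if $q>1/2$.*

**Remark 4.1.** The coefficients in Theorem 4.1 satisfy $\sum_n\theta_{k,n}\le2c_1k^{-1/2}$. So the summability hypothesis of [11] is insufficient for unbounded memory, even when it holds uniformly in $k$.

The last example shows that Theorem 3.1 covers extrapolations that are not summable.

**Example 4.1.** On $\ell^2(\mathbb N;\mathbb C)$, let $\mathcal F=0$, $\alpha_1=1$ and $\beta_n=0$. Let $\mathcal G$ multiply the $j$-th coordinate by $\mathrm i2^{-j/2}$. Take $u_1=(1/j)_{j\ge1}$ and

$$c_n=\frac{\delta}{\log\log(n+16)},\qquad\delta=\frac1{100}.$$

For $2^j\le n<2^{j+1}$, give $p_m$ the weight $c_nn^{-3/2}$ if $m<2^j$ and the $j$-th coordinate of $p_m$ has positive real part. All other weights are zero. Condition (1.3) holds, so Theorem 3.1 applies.

Fix $j$ and put $\omega=2^{-j/2}$. Let $x_n$, $\pi_n$ and $\nu_n$ be $j$ times the $j$-th coordinates of $u_n$, $p_n$ and $\xi_n$. We claim that

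$$|\pi_n+\mathrm i\omega(1+\mathrm i\omega)^{-n}|\le\omega/10\qquad(n\le2^j).$$

If this holds at all indices below $n$, then $|\nu_m|\le2\delta\omega m^{-1/2}$ for $m\le n$. Since $x_{m+1}=(x_m+\nu_m)/(1+\mathrm i\omega)$, we get $|x_{n+1}-(1+\mathrm i\omega)^{-n}|\le4\delta$. The identity $\pi_n=\nu_n-\mathrm i\omega x_{n+1}$ now proves the claim at $n$.

For $m<2^j$ we have $|1+\mathrm i\omega|^{-m}\ge\mathrm e^{-1/2}$. When $j$ is large, the claim therefore gives $\operatorname{Re}\pi_m\ge\omega/5$ for at least $2^j/4$ of these indices. Hence, for some $\kappa>0$ and all large $n$,

$$\|z_n-u_n\|\ge\frac{\kappa}{n\log n\,\log\log n}.$$

Thus $\sum_n\|z_n-u_n\|=+\infty$, while $\{u_n\}$ converges weakly to the solution $0$.

## 5. CONCLUSIONS

The multi-inertial forward-backward-forward algorithm can use its entire history under a condition on the coefficients alone. Among the bounds $c_nn^{-3/2}$ with nonincreasing $\{c_n\}$, condition (1.3) is sufficient in every Hilbert space and necessary in every infinite-dimensional one. It allows the total inertia over the first $N$ steps to be of order $\sqrt N/(\log\log N)^q$ for any $q>1/2$, whereas the hypothesis of [11] keeps this total bounded. These results concern convergence and make no claim about its speed. Our divergent example uses infinitely many planes, and we have not determined the threshold in a fixed finite dimension.
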